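# The Critical Constant of Task Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning with labeled and unlabeled tasks, transfer between two tasks has two costs. One is the discrepancy between their marginal distributions, which unlabeled data reveal. The other is a term $\lambda$ that compares their labeling functions and cannot be observed. Task smoothness assumes that the first controls the second, $\lambda\le L\cdot\operatorname{disc}$. We ask how small $L$ can be if the tasks do not all share one labeling function. The answer is $L=1$, provided that the assumption also holds under small perturbations of the marginals. For every hypothesis set, a constant $L<1$ forces a single labeling function. This follows from a sharp inequality for marginals of bounded density, and a dimension-free version holds for finite, approximately smooth collections of tasks. For linear classifiers, the number of tasks that must be labeled jumps at $L=1$, from a quantity independent of the number of tasks to a constant fraction of all tasks. If the discrepancy is replaced by a kernel or Wasserstein distance, every finite constant forces a single labeling function.

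## 1 Introduction

Pentina and Lampert [1] study a learner that has to solve $T$ classification tasks and receives labels for only $k$ of them. Their generalization bound charges

$$\operatorname{disc}(D_t,D_i)+\lambda_{ti}$$

for transferring from a labeled task $i$ to a task $t$. Their algorithm selects the labeled tasks and the transfer weights using an estimate of the first summand. It ignores the second, which depends on labels that are never seen. They justify this by *task smoothness*: tasks that are close in discrepancy should have a small $\lambda$.

The direct quantitative form of this assumption is $\lambda\le L\cdot\operatorname{disc}$. The value $L=0$ covers covariate shift, where one classifier is correct for all tasks. A small positive $L$ looks like the ideal case for the method: different tasks need different predictors, yet the ignored term is a small correction to the one that is minimized. We ask whether this case exists.

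For a fixed list of tasks it clearly does. However, a finite sample cannot distinguish a marginal from a sufficiently small contamination of it. If smoothness describes how labels depend on marginals, and is not a coincidence of the list, it should hold for the contaminated marginals too. We show that this requirement removes the whole range $0<L<1$. On an open connected set of marginals, the best smoothness constant is either zero or at least one.

Our main result is a quantitative form of this gap. Suppose that smoothness holds with $L<1$ for the marginals whose density, relative to a reference distribution $\mu$, is at most $\kappa$. Then any two labeling functions differ, on the common support of their tasks, on a set of $\mu$-measure at most

$$\frac{L}{(1-L)\,\kappa}\cdot\operatorname{disc}.$$

The full inequality is slightly stronger and is attained by linear classifiers for every $L<1$ and $\kappa>1$. It makes no assumption on the input space or the hypothesis set.

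The threshold matters for learning. Below it, a few labeled tasks suffice to solve arbitrarily many tasks, however large their discrepancies. At $L=1$ there are collections for which every learner must label a constant fraction of the tasks, even if it selects them sequentially.

### 1.1 Related Work

The discrepancy and the term $\lambda$ come from domain adaptation [2, 3], and covariate shift goes back to [4]. Task smoothness is formulated qualitatively in [1]. That paper notes a similar implicit assumption in the work of Blanchard, Lee and Scott [5], whose predictors depend on a kernel embedding of the marginal. These works derive guarantees from relatedness assumptions. We study which dependences of labels on marginals can satisfy such an assumption. Known impossibility results for multi-task learning [6, 7] concern a different obstacle, namely that the learner does not know which labeled sources are relevant.

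The closest classical results are in robust statistics. Huber [8] showed that at a symmetric unimodal distribution the median has the smallest worst-case bias under contamination among translation-equivariant functionals. Hampel [9] studied the infinitesimal version, the gross-error sensitivity. In such lower bounds, equivariance or consistency forces the functional to move. Our bound is a worst case over distributions, but it assumes only that the functional is not constant, and it applies to arbitrary classifiers. The rule that attains it is a median with phantom voters in the sense of Moulin [10].

Kumabe and Yoshida [11] study Lipschitz maps from weights on a finite set to weighted subsets, and observe that deterministic algorithms cannot be Lipschitz for problems such as shortest paths. In our setting this corresponds to the fact that the label of an atom cannot change continuously. Without atoms, labels can change continuously, and a finite critical constant appears. The proof pattern of taking a best constant and contradicting it by a fine perturbation along a segment is familiar from Burago and Kleiner [12]. We are not aware of earlier versions of the gap or of the inequality behind it.

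## 2 MTL with Smooth Labeling Rules

Let $\mathcal X$ be a measurable space and $\mathcal H$ a nonempty set of measurable functions $\mathcal X\to\{-1,1\}$. As in [1], a task $\langle D_t,f_t\rangle$ consists of a marginal distribution and a deterministic labeling function, and $\operatorname{er}_t(h)=D_t(h\ne f_t)$. Two tasks $\langle P,f_P\rangle$ and $\langle Q,f_Q\rangle$ are compared by

$$\operatorname{disc}(P,Q)=\sup_{h,h'\in\mathcal H}\big|P(h\ne h')-Q(h\ne h')\big|,$$

$$\lambda(P,Q)=\inf_{h\in\mathcal H}\big[P(h\ne f_P)+Q(h\ne f_Q)\big].$$

For tasks with indices $s,t$ we write $\lambda_{st}$.

Fix a probability measure $\mu$. Let $\mathcal P_\infty$ be the set of distributions that have a density with respect to $\mu$, and let $\mathcal P_\kappa$ consist of those whose density is at most $\kappa$. We write $p,q$ for the densities of $P,Q$, and $P\wedge Q$ for the measure with density $p\wedge q=\min(p,q)$. Topological terms refer to the total variation distance $\operatorname{TV}(P,Q)=\frac12\int|p-q|\,d\mu$.

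A *labeling rule* on a set $\mathcal U$ of marginals assigns a measurable labeling function $f_P$ to every $P\in\mathcal U$. It is *$L$-smooth* if

$$\lambda(P,Q)\le L\operatorname{disc}(P,Q)\qquad\text{for all }P,Q\in\mathcal U. \tag{1}$$

It is *constant* if there is one function $f$ with $P(f_P\ne f)=0$ for all $P\in\mathcal U$.

**Theorem 1.** *Let $0<L<1$ and $1<\kappa<\infty$. Let $\mathcal U$ be a convex, relatively open subset of $\mathcal P_\kappa$, and consider an $L$-smooth rule on $\mathcal U$. Then for all $P,Q\in\mathcal U$ the set $G_+=\{f_P\ne f_Q,\ p\wedge q>0\}$ satisfies*

$$\frac{(1-L)\,\kappa}{L}\,\mu(G_+)+(P\wedge Q)(G_+)\le\operatorname{disc}(P,Q). \tag{2}$$

**Corollary 1.** *Let $\mathcal U$ be an open connected subset of $\mathcal P_\infty$. Every rule on $\mathcal U$ that is $L$-smooth for some $L<1$ is constant, and has $\lambda(P,Q)=0$ for all $P,Q\in\mathcal U$.*

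**Proof Sketch** (complete proofs are in Appendix B). Smoothness implies that moving a mass $\tau$ of the marginal can change the labels of a mass of at most $L\tau$.

**Step 1.** We move from $P$ to $Q$ along the segment between them. We divide the set $\{f_P\ne f_Q\}$ into small pieces, according to the time at which their labels change.

**Step 2.** We repeat the journey while carrying a small extra mass $\tau$, which we place on each piece just before its labels change. Moving this mass to the next piece costs at most $\tau$, so it allows the rule to relabel an additional $L\tau$. But the extra mass is light compared with the piece, and it hardly alters the time at which the piece changes its labels. The rule therefore has to relabel almost all of it. Since $L<1$, the original inequality must have had slack.

**Step 3.** We apply this argument to a one-parameter family of weighted inequalities, which starts at a consequence of (1) and ends at (2). Every valid member other than the last can be improved, so the last one is valid. ∎

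The next result needs neither a rule on infinitely many marginals nor exact smoothness.

**Theorem 2.** *For every $0<L<1$ there is a constant $C$, depending only on $L$, with the following property. Let $M\ge1$, $0<\gamma\le\frac12$, $\kappa=(M/\gamma)^C$ and $\eta=1/\kappa$. Suppose that a collection of tasks satisfies:*

1. *$\lambda_{st}\le L\operatorname{disc}(D_s,D_t)+\eta$ for all $s,t$, including $s=t$;*
2. *every $P\in\mathcal P_\kappa$ is within discrepancy $\eta$ of some $D_t$.*

*Then one hypothesis has error at most $\gamma$ on all tasks with $D_t\in\mathcal P_M$. It can be taken to be any hypothesis with error at most $\eta$ on a task whose marginal is within discrepancy $\eta$ of $\mu$.*

If $\mathcal H$ has finite VC dimension, it is totally bounded in $L_1(\mu)$. Then $\mathcal P_\kappa$ is totally bounded in discrepancy, and finite collections can satisfy the second condition.

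For linear classifiers the gap produces a jump in the number of tasks that need labels. The error of a learner is $\frac1T\sum_t\operatorname{er}_t(h_t)$, and its predictors need not belong to $\mathcal H$.

**Theorem 3.** *Let $\mathcal H$ be the linear classifiers with a bias term on $\mathbb R^d$, and let $\mu$ be the standard Gaussian. Suppose that $T$ tasks are labeled by an unknown $L$-smooth rule on $\mathcal P_\infty$.*

*(a) If $L<1$, a learner that receives $k$ labeled examples in total, from randomly drawn tasks, can achieve expected error at most $(d+1)/(k+1)$, for all $T$ and all marginals.*

*(b) If $L=1$, then for every $T$ there are marginals such that every learner that labels $k$ tasks has expected error at least $\frac14(1-k/T)$ for some rule. This holds even if it knows the marginals, selects tasks sequentially, and sees their entire labeling functions.*

Finally, we consider other distances between marginals. For a bounded measurable map $\Phi$ from $\mathcal X$ to a separable Banach space, let $\|P-Q\|_\Phi=\|\int\Phi\,d(P-Q)\|$. This includes the maximum mean discrepancy of a bounded kernel with separable feature space. It also includes the Wasserstein-1 distance on a bounded separable metric space, by embedding that space in its Lipschitz-free space.

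**Theorem 4.** *If a rule on $\mathcal P_\infty$ satisfies $\lambda(P,Q)\le L\|P-Q\|_\Phi$ for all $P,Q$ and some $L<\infty$, then it is constant.*

## 3 Explanation and Interpretation

**The unobserved term.** By Corollary 1, on an open connected set of marginals $\lambda$ cannot be bounded by a fraction of the discrepancy unless it vanishes. Assuming such a bound amounts to assuming covariate shift. Under covariate shift, as Theorem 3(a) shows, the labeled tasks need not be close to the unlabeled ones. Task-specific predictors are needed only when the unobserved term is, in the worst case, at least as large as the observed one.

**The role of perturbations.** Some richness of the set of marginals is necessary. For $u\in[0,\frac14]$, let $D_u$ be uniform on $[u,u+1]$, labeled by a threshold at $\frac12+Lu$ with $0<L<1$. For linear classifiers, $\lambda=L|u-v|=L\operatorname{disc}(D_u,D_v)$. By Corollary 1, no extension of this family to an open neighborhood has a constant below one, however small $L$ and the neighborhood are.

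Theorem 1 describes the intermediate situation. Let $P$ and $Q$ have positive densities bounded by $M$, and let smoothness hold on $\mathcal P_\kappa$ with $\kappa\ge M$. Then the labeling function of either task has error at most

$$\frac{M}{\kappa}\cdot\frac{L}{1-L}\cdot\operatorname{disc}(P,Q)$$

on the other. The dimension does not enter.

**Adaptation algorithms.** If $\mathcal H$ contains all measurable functions, then $\operatorname{disc}=\operatorname{TV}$ and $\lambda(P,Q)=(P\wedge Q)(f_P\ne f_Q)$. The results then apply to any deterministic method that maps an unlabeled marginal to a classifier. Unless the method is constant, for every $L<1$ there is a marginal at which moving some mass $\tau$ changes the predictions on more than $L\tau$ of the untouched mass. Thresholding at the median never changes more than $\tau$, so in this sense no non-constant method is more stable.

**The choice of distance.** The discrepancy charges in full for moving mass across a decision boundary, however short the move. Kernel and Wasserstein distances charge almost nothing for short moves. This is why non-constant smooth rules exist for the distance chosen in [1], and do not exist for the distances in Theorem 4.

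## 4 Extremal Examples

In this section $\mathcal H$ and $\mu$ are as in Theorem 3, and $F_P$ is the distribution function of the first coordinate under $P$. Both rules below have the form $f_P(x)=\operatorname{sign}(x_1-\theta_P)$. Every slab between two values of $x_1$ is the disagreement set of two hypotheses, so

$$\sup(F_P-F_Q)+\sup(F_Q-F_P)\le\operatorname{disc}(P,Q). \tag{3}$$

Both suprema are nonnegative.

**Theorem 1 is sharp.** Let $K=(1-L)\kappa/L$ and define $\theta_P$ by

$$F_P(\theta_P)+KF_\mu(\theta_P)=\tfrac12(1+K).$$

Take $P,Q\in\mathcal P_\kappa$ with $\theta_P\le\theta_Q$, and let $G=\{f_P\ne f_Q\}$. The two defining equations give

$$K\mu(G)+Q(G)=F_P(\theta_P)-F_Q(\theta_P)\le\operatorname{disc}(P,Q). \tag{4}$$

Since $Q(G)\le\kappa\mu(G)$, the left-hand side is at least $Q(G)/L$. Choosing $h=f_P$ shows that $\lambda(P,Q)\le Q(G)$. The rule is therefore $L$-smooth on $\mathcal P_\kappa$.

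Now let $P=\mu$. Obtain $Q$ by moving a small mass $\delta$ from $\{x_1<-1\}$ to $\{x_1>1\}$, proportionally to $\mu$ on each set. Then $P$ and $Q$ coincide on $G$, and all three expressions in (4) equal $\delta$. Thus (2) holds with equality.

**Many rules are 1-smooth.** Let $a:\mathcal P_\infty\to[\frac14,\frac34]$ be any map such that

$$a(Q)-a(P)\le\sup(F_Q-F_P)\qquad\text{for all }P,Q. \tag{5}$$

Let $\theta_P$ be the smallest solution of $F_P(\theta)=a(P)$. If $\theta_P\le\theta_Q$, then (3) and (5) give

$$\lambda(P,Q)\le F_Q(\theta_Q)-F_Q(\theta_P)=a(Q)-a(P)+(F_P-F_Q)(\theta_P)\le\operatorname{disc}(P,Q).$$

So every such rule is 1-smooth.

The choice $a\equiv\frac12$ is the median rule. For the marginals $\mu$ and $\mu(\cdot\mid x_1<0)$, both in $\mathcal P_2$, its labeling functions disagree on a common mass of $\frac14$. Hence neither Corollary 1 nor Theorem 2 extends to $L=1$.

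**The synthetic tasks of [1].** These have marginals $\mathcal N(z,I)$ in the plane and are labeled by the line through $0$ and $z$. Rotate $z$ by a small angle $\varphi$, and write $r=|z|$. To first order, the discrepancy is $r\varphi/\sqrt{2\pi}$. The value of $\lambda$ is, to first order, the mass of the double wedge between the two lines, which is $\varphi\,\mathbb E|r+Z|/\sqrt{2\pi}$ for a standard normal $Z$. The ratio $\mathbb E|r+Z|/r$ exceeds one and tends to one as $r$ grows. Away from the origin, this benchmark is almost exactly critical.

## 5 Conclusion

We asked how smooth tasks can be without sharing a labeling function. When smoothness is stable under perturbations of the marginals, the critical constant is one. Below it, inequality (2) gives the sharp limit on how much labeling functions can vary. At the critical value, the labels of an unlabeled task can already be unpredictable from those of all the others.

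The results rely on deterministic labels and on a rich set of marginals, and the finite collections covered by Theorem 2 are typically very large. We also leave open how flexible smooth rules can be above the threshold. Our rules on $\mathcal P_\infty$ vary only the bias of a linear classifier. We do not know whether a rule on $\mathcal P_\infty$ with a finite constant can vary its direction and bias independently.

## References

[1] A. Pentina and C. H. Lampert. Multi-task learning with labeled and unlabeled tasks. ICML, 2017. arXiv:1602.06518.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.

[3] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. COLT, 2009.

[4] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90, 2000.

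[5] G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NIPS, 2011.

[6] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.* 50, 2022.

[7] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

[8] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[9] F. R. Hampel. The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69, 1974.

[10] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.

[11] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.

[12] D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 1998.

[13] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* 115, 1994.

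## Appendix A: Preliminaries

We write $\|P-Q\|=\operatorname{disc}(P,Q)$. This is a seminorm of the signed measure $P-Q$, and $\|P-Q\|\le\operatorname{TV}(P,Q)\le1$. For a labeling rule, define

$$\Delta(P,Q)=(P\wedge Q)(f_P\ne f_Q).$$

Wherever $f_P\ne f_Q$, every hypothesis disagrees with one of the two. Therefore

$$\Delta(P,Q)\le\lambda(P,Q). \tag{6}$$

We use one result from the literature.

**Proposition 1** (one-inclusion prediction [13]). *For a class of VC dimension $V$ there is a learner with the following guarantee. For every distribution and every target in the class, its expected error after $k$ i.i.d. labeled examples is at most $V/(k+1)$.*

The proofs of Theorems 1 and 2 share a construction. Fix $P,Q$ and put

$$P_u=(1-u)P+uQ,\qquad f_u=f_{P_u},\qquad G=\{f_0\ne f_1\}.$$

Given $0=u_0<u_1<\dots<u_J\le1$, let $R_0=G$ and

$$E_j=R_{j-1}\cap\{f_{u_j}\ne f_0\},\qquad R_j=R_{j-1}\setminus E_j.$$

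Given also $\tau\in(0,1)$ and probability measures $N_j$ concentrated on $E_j$, let

$$A_j=(1-\tau)P_{u_{j-1}}+\tau N_j,\qquad B_j=(1-\tau)P_{u_j}+\tau N_j.$$

We call $P,A_1,B_1,\dots,A_J,B_J,Q$ the *chain*, and its $2J+1$ consecutive pairs its *links*. The case $J=0$ is allowed.

**Lemma 1.** *Suppose that the rule is defined on the segment and on the chain.*

*(i) The discrepancies of the links sum to at most $\|P-Q\|+(J+1)\tau$. Moreover, $\operatorname{TV}(A_j,P_{u_{j-1}})\le\tau$ and $\operatorname{TV}(B_j,P_{u_j})\le\tau$.*

*(ii) Every point of $G$ changes its label on some link. The sets $E_j$ are disjoint, and a point of $E_j$ changes its label on the link $(A_j,B_j)$ unless it belongs to*

$$Z_j=\{f_{A_j}\ne f_{u_{j-1}}\}\cup\{f_{B_j}\ne f_{u_j}\}.$$

*(iii) For a finite measure $\nu$, the function $\phi_j(u)=\nu(R_j\cap\{f_u\ne f_0\})$ satisfies*

$$\phi_j(u_j)=0,\qquad\phi_j(1)=\nu(R_j),\qquad|\phi_j(u)-\phi_j(v)|\le\nu(f_u\ne f_v).$$

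*Proof.* The total variation bounds follow from the definition of $A_j$ and $B_j$. For the links,

$$\|P-A_1\|\le\tau,\qquad\|A_j-B_j\|\le(u_j-u_{j-1})\|P-Q\|,$$

$$\|B_j-A_{j+1}\|=\tau\|N_j-N_{j+1}\|\le\tau,\qquad\|B_J-Q\|\le\tau+(1-u_J)\|P-Q\|.$$

Summing gives (i). A point of $G$ has different labels at the two ends of the chain. By construction $f_{u_j}=f_0$ on $R_j$ for every $j$, so $f_{u_{j-1}}\ne f_{u_j}$ on $E_j$. These facts give (ii) and the two values in (iii). The last inequality holds because the sets defining $\phi_j(u)$ and $\phi_j(v)$ differ only where $f_u\ne f_v$. ∎

## Appendix B: Proof of Theorem 1

Fix $c\in(0,1)$. We first work on the convex set

$$\mathcal U_c=\{P\in\mathcal U:\ \operatorname{ess\,inf}p>c,\ \operatorname{ess\,sup}p<\kappa\}.$$

By (1) and (6),

$$\mu(f_P\ne f_Q)\le\|P-Q\|/c\qquad\text{for }P,Q\in\mathcal U_c. \tag{7}$$

For $a\in[1,1/L]$ define the weight

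$$w_a(z)=\frac\kappa L-a(\kappa-z),\qquad 0\le z\le\kappa.$$

It is nonnegative and increasing, with slope $a$. Call $a$ *admissible* if

$$\int_{\{f_P\ne f_Q\}}w_a(p\wedge q)\,d\mu\le\|P-Q\|\qquad\text{for all }P,Q\in\mathcal U_c. \tag{8}$$

Since $w_{1/L}(z)=z/L$, the value $1/L$ is admissible by (1) and (6). Since $w_1(z)=(1-L)\kappa/L+z$, admissibility of $1$ is inequality (2) on $\mathcal U_c$.

The admissible values form a closed set. Let $a$ be the smallest, and suppose for a contradiction that $a>1$. Choose $\varepsilon\in(0,1)$ so small that

$$b=a(1-2\varepsilon\kappa/c)-1>0.$$

Then $a'=a-b\varepsilon$ lies in $(1,a)$. We show that it is admissible.

### B.1 Construct the chain

Fix $P,Q\in\mathcal U_c$. Put $\rho=p\wedge q$ and $r=\varepsilon(\kappa-\max(p,q))$, and let $\nu$ be the measure with density $r$. Then $\nu\le\varepsilon\kappa\mu$. By (7), the functions $\phi_j$ of Lemma 1 are continuous.

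Let $\tau>0$ be small. As long as $\nu(R_j)\ge\tau$, choose $u_{j+1}\in(u_j,1]$ with $\phi_j(u_{j+1})=\tau$, using the intermediate value theorem. The process stops after finitely many steps, with

$$\nu(E_j)=\tau\quad(1\le j\le J),\qquad J\tau>\nu(G)-\tau.$$

Take $N_j=\nu(\cdot\mid E_j)$, so that $\tau N_j$ has density $r\mathbf 1_{E_j}$.

Every density on the chain lies between $(1-\tau)\rho$ and $\max(p,q)+r$. Every member of the chain is within total variation distance $\tau$ of the segment $\{P_u\}$, which is a compact subset of the relatively open set $\mathcal U$. So the chain lies in $\mathcal U_c$ for all sufficiently small $\tau$.

### B.2 Sum over the links

By (7) and Lemma 1(i), $\mu(Z_j)\le2\tau/c$. Hence

$$\nu(E_j\setminus Z_j)\ge\tau(1-2\varepsilon\kappa/c). \tag{9}$$

Apply (8) to every link and add the results. By Lemma 1(ii), each point of $G$ contributes at least $w_a((1-\tau)\rho)$ to the summed integrand. A point of $E_j\setminus Z_j$ changes its label on a link whose two densities are both at least $(1-\tau)\rho+r$. It therefore contributes at least $w_a((1-\tau)\rho)+ar$. With Lemma 1(i), this gives

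$$\int_Gw_a\big((1-\tau)\rho\big)\,d\mu+a\sum_{j=1}^J\nu(E_j\setminus Z_j)\le\|P-Q\|+(J+1)\tau.$$

By (9) and the definition of $b$,

$$\int_Gw_a\big((1-\tau)\rho\big)\,d\mu+bJ\tau\le\|P-Q\|+\tau.$$

Letting $\tau\to0$ yields

$$\int_G\big(w_a(\rho)+br\big)\,d\mu\le\|P-Q\|.$$

The integrand equals $w_{a'}(\rho)-b\varepsilon|p-q|$. Using (7) to bound $\mu(G)$, we obtain for all $P,Q\in\mathcal U_c$

$$\int_{\{f_P\ne f_Q\}}w_{a'}(p\wedge q)\,d\mu\le\Big(1+\frac{b\varepsilon}{c}\|p-q\|_\infty\Big)\|P-Q\|. \tag{10}$$

### B.3 Remove the error term

Divide the segment from $P$ to $Q$ into $n$ equal parts, apply (10) to each, and sum. Every point of $G$ changes its label on at least one part, and all densities on the segment are at least $\rho$. Thus

$$\int_Gw_{a'}(\rho)\,d\mu\le\Big(1+\frac{b\varepsilon\kappa}{cn}\Big)\|P-Q\|.$$

Letting $n\to\infty$ shows that $a'$ is admissible, which contradicts the minimality of $a$. So (2) holds on $\mathcal U_c$ for every $c\in(0,1)$.

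### B.4 Pass to arbitrary marginals

For $P\in\mathcal U$ let $P^\delta=(1-\delta)P+\delta\mu$. For small $\delta>0$ it belongs to $\mathcal U_{\delta/2}$. By (1) and (6),

$$P(f_{P^\delta}\ne f_P)\le\frac{\delta}{1-\delta}.$$

Along $\delta=2^{-i}$, the Borel–Cantelli lemma shows that $f_{P^\delta}(x)=f_P(x)$ eventually, for $P$-almost every $x$. The same holds for $Q$. So $\mu$-almost every point of $G_+$ eventually lies in $\{f_{P^\delta}\ne f_{Q^\delta}\}$. Applying (2) to $P^\delta,Q^\delta$ and using Fatou's lemma proves the theorem. ∎

### B.5 Proof of Corollary 1

We may assume $L>0$. The set $\mathcal V$ of marginals with positive bounded densities is dense in $\mathcal P_\infty$.

Let $\mathcal B\subseteq\mathcal U$ be an open ball and $P,Q\in\mathcal B\cap\mathcal V$. Theorem 1 applies to $\mathcal B\cap\mathcal P_\kappa$ for every large $\kappa$, and letting $\kappa\to\infty$ gives $\mu(f_P\ne f_Q)=0$. So all members of $\mathcal B\cap\mathcal V$ share a labeling function $f_{\mathcal B}$. For any $P\in\mathcal B$ and $Q\in\mathcal B\cap\mathcal V$,

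$$P(f_P\ne f_{\mathcal B})\le\Delta(P,Q)+\operatorname{TV}(P,Q)\le2\operatorname{TV}(P,Q).$$

Letting $Q\to P$ shows that the left-hand side is zero. Two intersecting balls share a member of $\mathcal V$, so their labeling functions agree $\mu$-almost everywhere. By connectedness, one function $f$ serves all of $\mathcal U$.

Finally, take $Q\in\mathcal U\cap\mathcal V$. Since $\lambda(Q,Q)=0$, there are $h_i\in\mathcal H$ with $Q(h_i\ne f)\to0$. Every $P\in\mathcal U$ is absolutely continuous with respect to $Q$, so $P(h_i\ne f)\to0$ too. Hence $\lambda$ vanishes on $\mathcal U\times\mathcal U$. ∎

## Appendix C: Proof of Theorem 2

Put $\varepsilon=(1-L)/16$.

### C.1 Improve the constant once

**Lemma 2.** *Let $0\le\ell\le L$, $\xi>0$ and $M\ge1$. If a rule satisfies $\Delta(P,Q)\le\ell\|P-Q\|+\xi$ on $\mathcal P_{(1+\varepsilon)M}$, then on $\mathcal P_M$ it satisfies*

$$\Delta(P,Q)\le\frac{\ell}{1+5\varepsilon^2}\|P-Q\|+\frac{3\xi}{\varepsilon}.$$

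*Proof.* Let $\tau=\xi/\varepsilon$ and $\sigma=\tau/\varepsilon$. If $\tau>\frac12$ the claim is trivial, so assume $\tau\le\frac12$. Fix $P,Q\in\mathcal P_M$, and put $\nu=P\wedge Q$ and $g=\nu(G)=\Delta(P,Q)$.

Since $P_u\ge\nu$ for all $u$, we have $\nu(f_u\ne f_v)\le|u-v|+\xi$. On a grid of $[0,1]$ with mesh at most $\xi$, each $\phi_j$ therefore changes by at most $2\xi\le\sigma$ per step. As long as $\nu(R_j)\ge\sigma$, let $u_{j+1}$ be the first grid point after $u_j$ at which $\phi_j\ge\sigma$. The process stops with

$$\sigma\le\nu(E_j)\le2\sigma\quad(1\le j\le J),\qquad g<(2J+1)\sigma.$$

Take $N_j=\nu(\cdot\mid E_j)$. Then $\tau N_j\le\varepsilon\nu$, so the chain lies in $\mathcal P_{(1+\varepsilon)M}$.

All members of the chain dominate $(1-\tau)\nu\ge\nu/2$. The hypothesis and Lemma 1(i) give $\nu(Z_j)\le4(L\tau+\xi)\le4\tau$, and hence $N_j(Z_j)\le4\varepsilon$. Summing the hypothesis over the $2J+1$ links and using Lemma 1, we get

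$$(1-\tau)g+J\tau(1-4\varepsilon)\le\ell\|P-Q\|+L(J+1)\tau+(2J+1)\varepsilon\tau.$$

Since $1-L-6\varepsilon=10\varepsilon$, $L+\varepsilon\le1$ and $g\le1$, this implies

$$g+10\varepsilon J\tau\le\ell\|P-Q\|+2\tau.$$

Finally, $J\tau=\varepsilon J\sigma>(\varepsilon g-\tau)/2$. Therefore $(1+5\varepsilon^2)g\le\ell\|P-Q\|+3\tau$. ∎

### C.2 Apply the lemma to the collection

Since $\lambda_{tt}\le\eta$, each task has a hypothesis $h_t\in\mathcal H$ with $\operatorname{er}_t(h_t)\le\eta$. For $P\in\mathcal P_\kappa$, choose a task $s(P)$ within discrepancy $\eta$ of $P$, and define the rule $f_P=h_{s(P)}$. All these choices are arbitrary. For every $h\in\mathcal H$,

$$P(h\ne f_P)\le D_{s(P)}(h\ne h_{s(P)})+\eta\le\operatorname{er}_{s(P)}(h)+2\eta. \tag{11}$$

By (6), (11) and the first assumption of the theorem,

$$\Delta(P,Q)\le\lambda_{s(P)s(Q)}+4\eta\le L\|P-Q\|+7\eta\qquad\text{on }\mathcal P_\kappa.$$

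Let $n=\lceil\log(2M/\gamma)/\log(1+5\varepsilon^2)\rceil$. If $\kappa\ge M(1+\varepsilon)^n$, then $n$ applications of Lemma 2 give

$$\Delta(P,\mu)\le\frac{\gamma}{2M}+7\eta(3/\varepsilon)^n\qquad\text{for all }P\in\mathcal P_M.$$

Now let $P=D_t\in\mathcal P_M$. By (11) and the triangle inequality, $\operatorname{er}_t(f_P)\le\lambda_{t\,s(P)}+2\eta\le4\eta$. Since $P\le M(P\wedge\mu)$,

$$\operatorname{er}_t(h_{s(\mu)})\le4\eta+M\Delta(P,\mu)\le\frac\gamma2+\eta\big(4+7M(3/\varepsilon)^n\big).$$

Because $M/\gamma\ge2$, the number $n$ is at most $\log(M/\gamma)$ times a constant depending only on $L$. For a sufficiently large $C=C(L)$, the condition on $\kappa$ therefore holds and the last term is at most $\gamma/2$. ∎

## Appendix D: Proof of Theorem 3

**(a)** By Corollary 1 and its proof, all tasks share a labeling function $f$ that is a limit in $\mu$-measure of linear classifiers. Their parameter vectors, normalized to unit length, have a convergent subsequence. So $f$ equals a linear classifier almost everywhere.

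Repeat the following $k$ times: draw a task uniformly, draw a point from its marginal, and request its label. This gives $k$ i.i.d. examples from $\bar D=\frac1T\sum_tD_t$, labeled by $f$. Use the predictor of Proposition 1, with $V=d+1$, for all tasks. Its average error over the tasks equals its error under $\bar D$.

**(b)** Under $D_t$, let $x_1$ be uniform on $[-t,-t+1]\cup[t-1,t]$, and let the other coordinates be independent standard normals. Write $F_t=F_{D_t}$. For $s<t$,

$$(F_t-F_s)(-s)=\tfrac12,\qquad(F_s-F_t)(s)=\tfrac12. \tag{12}$$

For any $a_1,\dots,a_T\in\{\frac14,\frac34\}$ define

$$a(P)=\min\Big\{\tfrac34,\ \min_t\big[a_t+\sup(F_P-F_t)\big]\Big\}.$$

This map takes values in $[\frac14,\frac34]$. It satisfies (5), because

$$\sup(F_Q-F_t)\le\sup(F_P-F_t)+\sup(F_Q-F_P).$$

By (12), $a(D_t)=a_t$. Section 4 therefore gives a 1-smooth rule that thresholds task $t$ at its $a_t$-quantile.

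Draw the $a_t$ independently and uniformly. Labeling task $t$ reveals only $a_t$. Conditionally on the learner's randomness and observations, the value of each unselected task is still uniform. The two possible labeling functions of that task differ on a set of mass $\frac12$, so any predictor has conditional expected error at least $\frac14$ on it. At least $T-k$ tasks are unselected. The bound thus holds on average over the $a_t$, and hence for one choice of them. ∎

## Appendix E: Proof of Theorem 4

We may assume $L>0$. Fix $P,Q\in\mathcal P_\infty$ and $M>0$. Put $\nu=P\wedge Q$ and $\delta=1/(8LM)$, and define $P_u$, $f_u$ and $G$ as in Appendix A.

By separability, $\mathcal X$ has a countable measurable partition into cells whose images under $\Phi$ have diameter at most $\delta$. Let $\mathcal X_0$ be the union of finitely many cells $C_1,\dots,C_m$ of positive $\nu$-measure. For $j=1,\dots,n$ define

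$$S_j=\mathcal X_0\cap\{f_{(j-1)/n}\ne f_{j/n}\},\qquad v_j=M\Big(\nu|_{S_j}-\sum_{i=1}^m\frac{\nu(S_j\cap C_i)}{\nu(C_i)}\,\nu|_{C_i}\Big).$$

The signed measure $v_j$ moves a total mass of at most $M\nu(S_j)$, and only within cells. Hence $\|v_j\|_\Phi\le M\delta\,\nu(S_j)$.

By (6), $\nu(S_j)\le L\|P-Q\|_\Phi/n$. For large $n$ we therefore have $M\nu(S_j)\le\frac12\nu(C_i)$ for all $i,j$. Then

$$A'_j=P_{(j-1)/n}+v_j,\qquad B'_j=P_{j/n}+v_j$$

belong to $\mathcal P_\infty$, and both dominate $\frac12\nu+M\nu|_{S_j}$. Applying the assumption to $A'_j$ and $P_{(j-1)/n}$ gives

$$\nu(f_{A'_j}\ne f_{(j-1)/n})\le2LM\delta\,\nu(S_j)=\tfrac14\nu(S_j).$$

The same bound holds for $B'_j$ and $P_{j/n}$. So $f_{A'_j}\ne f_{B'_j}$ on at least half of $S_j$, as measured by $\nu$, and

$$\frac M2\,\nu(S_j)\le\Delta(A'_j,B'_j)\le\frac Ln\|P-Q\|_\Phi.$$

The sets $S_j$ cover $G\cap\mathcal X_0$. Summing over $j$ yields

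$$\nu(G\cap\mathcal X_0)\le\frac{2L}{M}\|P-Q\|_\Phi.$$

Let $\mathcal X_0$ increase to a set of full $\nu$-measure, and then let $M\to\infty$. This gives $(P\wedge Q)(f_P\ne f_Q)=0$. Taking $Q=\mu$, we conclude that $P(f_P\ne f_\mu)=0$ for every $P\in\mathcal P_\infty$. ∎
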